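# A PENALTY FUNCTION PROOF OF STRONG CONVERGENCE FOR A SELF-ADAPTIVE INERTIAL VISCOSITY PROJECTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short convergence proof for the algorithm of Dang, Hou and Liu for a consistent split feasibility problem with multiple output sets. The optimal value of a quadratic penalty problem yields a one-step estimate valid on the whole space. Strong convergence follows with no boundedness lemma, subsequences, weak topology or case distinction. The theorem is false as printed, because its proof tacitly keeps the relaxation parameters away from $0$ and the stepsize factors away from $0$ and $4$. We prove it under conditions weaker than these, with the inertial condition in the form that the original proof uses. When the tacit bounds hold, a supplementary argument also covers the inertial condition exactly as printed.

**Key words:** *split feasibility problem with multiple output sets, viscosity method, inertia, quadratic penalty, strong convergence*

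**Mathematics Subject Classification:** *47H09, 47J25, 65K10*

## 1 Introduction

Let $H,H_1,\dots,H_N$ be real Hilbert spaces, $C\subset H$ and $Q_i\subset H_i$ closed convex sets, and $A_i:H\to H_i$ bounded linear operators. The *split feasibility problem with multiple output sets* [15] asks for a point of

$$\Gamma:=\{x\in C: A_ix\in Q_i,\ i=1,\dots,N\}. \tag{1.1}$$

We assume throughout that $\Gamma\neq\emptyset$.

The case $N=1$ goes back to Censor and Elfving [6]. Byrne [5] solved it by the CQ algorithm, and López et al. [12] supplied a stepsize that needs no operator norm. For (1.1), Dang, Hou and Liu [8] combined this stepsize with inertia and with Moudafi's viscosity method [14]. Their scheme, recalled as Algorithm 3.1 below, has viscosity weights $t_k$, relaxation parameters $\lambda_k$, inertial parameters $\theta_k$ and stepsize factors $\rho_k\in(0,4)$.

Their main result [8, Theorem 3.7] asserts strong convergence under assumption (H) of Section 3 on the viscosity mappings and the conditions

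$$t_k\to0,\qquad \sum_k t_k=\infty,\qquad 0<\lambda_k\le1,\qquad \frac{\theta_k}{t_k}\|x^k-x^{k+1}\|\to0. \tag{1.2}$$

This statement needs two comments. First, the proof in [8] always uses the last condition with $x^{k-1}$ in place of $x^{k+1}$, so the printed index appears to be a misprint. Second, that proof cancels the factors $\lambda_k$ and $\rho_k(4-\rho_k)$, for instance to reach its formulas (3.17) and (3.18). It thus tacitly assumes

$$\inf_k\lambda_k>0,\qquad \inf_k\rho_k(4-\rho_k)>0. \tag{1.3}$$

Section 5 shows that the assertion fails if either bound is simply omitted.

The usual proof of such a theorem bounds the iterates, shows that certain residuals vanish along suitable indices, and places the corresponding weak cluster points in $\Gamma$. In [8] the indices come from Maingé's two-case argument [13]. The lemmas of Saejung and Yotkaew [16] and of He and Yang [11] package that argument. See [1] for a general viscosity theorem and [3, Lemma 3.1] for a recent related lemma. A shorter variant, which we recall from work of Yao and coauthors on self-adaptive methods (cf. [19]), keeps the residual divided by $t_k$ inside the error term of Xu's lemma [18]. It avoids the two cases, but still needs bounded iterates and weakly convergent subsequences.

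We instead read this scaled residual as a penalty, and replace the penalized expression by its infimum. The infimum does not depend on the iterates, so none of the steps above is needed. The contributions are the following.

(i) Under (H), we prove strong convergence whenever
$$\sum_k\lambda_kt_k=\infty,\qquad t_k=o\big(\rho_k(4-\rho_k)\big),\qquad \theta_k\|x^k-x^{k-1}\|=o(\lambda_kt_k).$$
This contains [8, Theorem 3.7] with (1.3) supplied and the index corrected.

(ii) We show separately that (H), (1.2) and (1.3) suffice even if the index is left as printed.

The link between anchored iterations and regularization is classical [10]. See [17] for the regularization curve of the split feasibility problem and [7] for a recent treatment of residual rates. Weak compactness has also been removed from Halpern-type proofs for nonexpansive mappings by proof mining [9]. Our argument uses only the optimal values of the regularized problems and does not track their solutions. The preliminary lemmas are standard, and the step we have not found elsewhere is Lemma 3.3.

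Section 2 collects the tools, and Section 3 proves the main theorem. Section 4 derives both readings of the statement in [8]. Section 5 contains the counterexamples.

## 2 Preliminaries

We use the usual product space notation. Put $Ax=(A_1x,\dots,A_Nx)$ and $Q=Q_1\times\dots\times Q_N$, and define

$$d(x):=\operatorname{dist}(Ax,Q),\qquad g(x):=\tfrac12d(x)^2=\tfrac12\sum_{i=1}^N\|(I-P_{Q_i})A_ix\|^2 .$$

The function $d$ is nonnegative, convex and $\|A\|$-Lipschitz. Moreover, $\Gamma=\{x\in C:d(x)=0\}$ and $\nabla g=A^*(I-P_Q)A$.

**Definition 2.1.** Mappings $h_k:H\to H$ are *nearly contractive* with constants $(\zeta_k,a_k)\in[0,1)\times[0,\infty)$ if $a_k\to0$ and

$$\|h_k(x)-h_k(y)\|\le\zeta_k\|x-y\|+a_k\qquad\text{for all }x,y\in H.$$

We need two textbook facts [4]. First, if $D$ is nonempty, closed and convex, then $P_Dx$ is the unique $p\in D$ such that $\langle x-p,y-p\rangle\le0$ for all $y\in D$. When $0\in D$, the choice $y=0$ gives

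$$\langle x-P_Dx,x\rangle\ge\|x-P_Dx\|^2,\qquad \|P_Dx\|^2\le\|x\|^2-\|x-P_Dx\|^2. \tag{2.1}$$

Second, for finitely many weights $p_i\ge0$ with sum $1$,

$$\Big\|\sum_ip_ix_i\Big\|^2=\sum_ip_i\|x_i\|^2-\sum_{i<j}p_ip_j\|x_i-x_j\|^2. \tag{2.2}$$

The next lemma is the classical convergence of quadratic penalty values. It is proved in the same way as the projection theorem.

**Lemma 2.2.** *Fix $u\in H$, and for $M\ge0$ let*

$$m(M):=\inf_{s\in C}\big\{\|u-s\|^2+M\,d(s)^2\big\}.$$

*Then $m(M)\to\operatorname{dist}(u,\Gamma)^2$ as $M\to\infty$.*

*Proof.* The function $m$ is nondecreasing and has a limit $\ell\le\operatorname{dist}(u,\Gamma)^2$. Choose $s_n\in C$ with $\|u-s_n\|^2+n\,d(s_n)^2\le\ell+1/n$. For $j\ge n$, test $m(n)$ at $(s_n+s_j)/2$. By (2.2) and the convexity of $d^2$,

$$m(n)\le\ell+\tfrac1n-\tfrac14\|s_n-s_j\|^2 .$$

Hence $\{s_n\}$ is a Cauchy sequence. Its limit $s\in C$ satisfies $d(s)=0$ and $\|u-s\|^2\le\ell$. So $\operatorname{dist}(u,\Gamma)^2\le\ell$. □

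We also use an elementary variant of Xu's lemma [18].

**Lemma 2.3.** *Let $\phi_k\ge0$, $\alpha_k\in(0,1]$ and $\sum_k\alpha_k=\infty$. If, for large $k$,*

$$\phi_{k+1}\le(1-\alpha_k)\phi_k+o(\alpha_k)(1+\phi_k),$$

*then $\phi_k\to0$.*

*Proof.* Let $\varepsilon\in(0,1)$. Eventually the factor $o(\alpha_k)$ is at most $\varepsilon\alpha_k/2$, and then $\phi_{k+1}-\varepsilon\le(1-\alpha_k/2)(\phi_k-\varepsilon)$. Since $\prod_k(1-\alpha_k/2)=0$, we get $\limsup_k\phi_k\le\varepsilon$. □

## 3 The Algorithm and Its Convergence

**Algorithm 3.1** ([8])**.** Take $t_k\in(0,1)$, $\lambda_k\in(0,1]$, $\rho_k\in(0,4)$, $\theta_k\in[0,\theta]$ with $\theta<1$, and nearly contractive mappings $h_k$ with constants $(\zeta_k,a_k)$. For $z\in H$ define

$$S_kz:=P_C\Big(z-\frac{\rho_kg(z)}{\|\nabla g(z)\|^2}\nabla g(z)\Big),\qquad T_kz:=t_kh_k(z)+(1-t_k)S_kz,$$

where $S_kz:=P_Cz$ if $\nabla g(z)=0$. Starting from any $x^0,x^1\in H$, compute for $k\ge1$

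$$z^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=(1-\lambda_k)z^k+\lambda_kT_kz^k. \tag{3.1}$$

Our assumption on the viscosity mappings is that of [8].

**(H)** The mapping $h:H\to H$ is a contraction with constant $\zeta\in(0,1)$, and $x^*$ is the unique fixed point of $P_\Gamma h$. Moreover, $\zeta_k\to\zeta$ and $h_k(x^*)\to h(x^*)$.

Two normalizations shorten the formulas. Translating $H$ by $-x^*$ and $Q$ by $-Ax^*$, with $C$, $h$ and $h_k$ carried along, only translates the iterates. Dividing $A$ and $Q$ by the same positive number multiplies $g$ by a constant, which changes neither $\Gamma$ nor $S_k$. In the two lemmas below and in the convergence proofs we therefore assume

$$x^*=0,\qquad\|A\|\le1. \tag{3.2}$$

In particular, $0\in C$ and $0\in Q$. We write $\sigma_k:=\rho_k(4-\rho_k)\in(0,4]$ and $\gamma_k:=\sigma_k/80$.

The first lemma is the descent estimate of López et al. [12], with the residual measured at the new point.

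**Lemma 3.2.** *Assume (3.2). For $z\in H$ and $s=S_kz$,*

$$\|s\|^2\le\|z\|^2-\gamma_kd(s)^2-\gamma_k\|z-s\|^2 .$$

*Proof.* By (2.1) and (3.2),

$$\langle\nabla g(z),z\rangle\ge d(z)^2=2g(z),\qquad\|\nabla g(z)\|\le d(z).$$

Put $\delta=g(z)/\|\nabla g(z)\|$, with $\delta=0$ if $\nabla g(z)=0$. The two inequalities give $d(z)\le2\delta$.

Let $w$ be the point projected in the definition of $S_kz$, and let $e=\|w-s\|$. Then $\|z-w\|=\rho_k\delta$, and (2.1) yields

$$\|s\|^2\le\|w\|^2-e^2\le\|z\|^2-4\rho_k\delta^2+\rho_k^2\delta^2-e^2=\|z\|^2-(\sigma_k\delta^2+e^2).$$

Also $\|z-s\|\le4\delta+e$ and $d(s)\le d(z)+\|z-s\|\le6\delta+e$. By the Cauchy–Schwarz inequality,

$$d(s)^2+\|z-s\|^2\le2(6\delta+e)^2\le2\Big(\frac{36}{\sigma_k}+1\Big)(\sigma_k\delta^2+e^2)\le\frac{\sigma_k\delta^2+e^2}{\gamma_k}.$$

The last two displays prove the claim. □

The second lemma is the key step. The final term in (3.3) is needed only in Section 4.

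**Lemma 3.3.** *Assume (H), (3.2) and $t_k/\sigma_k\to0$. Fix $q\in(\zeta,1)$ and put $c=1-q$. There are numbers $\varepsilon_k\to0$ such that, for all large $k$ and all $z\in H$,*

$$\|T_kz\|^2\le(1-ct_k)\|z\|^2+t_k\varepsilon_k-(1-t_k)\gamma_k\|z-S_kz\|^2. \tag{3.3}$$

*Proof.* Set

$$u=\frac{h(0)}{c},\qquad v=\frac{h_k(z)-h(0)}{q},\qquad s=S_kz\in C .$$

Since $P_\Gamma h(0)=0$, we have $\langle u,y\rangle\le0$ for all $y\in\Gamma$. Thus $P_\Gamma u=0$ and $\operatorname{dist}(u,\Gamma)=\|u\|$.

Next, $q\|v\|\le\zeta_k\|z\|+b_k$, where $b_k:=a_k+\|h_k(0)-h(0)\|\to0$. As soon as $\zeta_k<q$, the Cauchy–Schwarz inequality gives

$$\|v\|^2\le\|z\|^2+\beta_k,\qquad\beta_k:=\frac{b_k^2}{q^2-\zeta_k^2}\to0 .$$

Now $T_kz=qt_kv+ct_ku+(1-t_k)s$ is a convex combination of three points. Apply (2.2), keep only the cross term between $u$ and $s$, and use Lemma 3.2. With $M_k:=\gamma_k/(ct_k)$, we obtain

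$$\begin{aligned}
\|T_kz\|^2&\le qt_k\|v\|^2+ct_k\|u\|^2+(1-t_k)\|s\|^2-ct_k(1-t_k)\|u-s\|^2\\
&\le(1-ct_k)\|z\|^2+qt_k\beta_k-(1-t_k)\gamma_k\|z-s\|^2\\
&\qquad+ct_k\Big(\|u\|^2-(1-t_k)\big[\|u-s\|^2+M_kd(s)^2\big]\Big).
\end{aligned}$$

The square bracket is at least $m(M_k)$. Hence (3.3) holds with

$$\varepsilon_k:=q\beta_k+c\big(\|u\|^2-(1-t_k)m(M_k)\big),$$

which does not depend on $z$. Since $t_k/\sigma_k\to0$, we have $t_k\to0$ and $M_k\to\infty$. Lemma 2.2 gives $m(M_k)\to\|u\|^2$, so $\varepsilon_k\to0$. □

**Theorem 3.4.** *Suppose that $\Gamma\ne\emptyset$, that (H) holds, and that*

(C1) $\displaystyle\sum_k\lambda_kt_k=\infty$;

(C2) $\displaystyle\frac{t_k}{\rho_k(4-\rho_k)}\to0$;

(C3) $\displaystyle\frac{\theta_k}{\lambda_kt_k}\|x^k-x^{k-1}\|\to0$.

*Then the iterates of Algorithm 3.1 converge in norm to $x^*=P_\Gamma h(x^*)$.*

*Proof.* Assume (3.2), and take $c$ from Lemma 3.3. Put $\phi_k=\|x^k\|^2$, $\alpha_k=c\lambda_kt_k$ and $\eta_k=\|z^k-x^k\|$. By (C3), $\eta_k=o(\alpha_k)$. Since $2\|x^k\|\le1+\phi_k$,

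$$\|z^k\|^2\le(\|x^k\|+\eta_k)^2\le\phi_k+(\eta_k+\eta_k^2)(1+\phi_k).$$

The convexity of $\|\cdot\|^2$ and Lemma 3.3 now give, for large $k$,

$$\phi_{k+1}\le(1-\alpha_k)\|z^k\|^2+\lambda_kt_k\varepsilon_k\le(1-\alpha_k)\phi_k+o(\alpha_k)(1+\phi_k).$$

By (C1) and Lemma 2.3, $\phi_k\to0$. □

## 4 Derived Results

We first record [8, Theorem 3.7] in the form that its original proof addresses.

**Corollary 4.1.** *Assume $\Gamma\neq\emptyset$, (H) and (1.3). If $t_k\to0$, $\sum_kt_k=\infty$ and $\theta_k\|x^k-x^{k-1}\|/t_k\to0$, then the iterates of Algorithm 3.1 converge in norm to $x^*$.*

*Proof.* These hypotheses imply (C1)–(C3). □

**Remark 4.2.** The schemes in [8, Section 4] correspond to $N=1$, to $h_k=h\equiv x^0$, or to $\lambda_k\equiv1$. Theorem 3.4 applies to each of them under its stated hypotheses. For $h_k=h\equiv x^0$ the limit is $P_\Gamma x^0$.

For completeness we also treat the index as printed in (1.2), a case that the proof in [8] does not address. The weights $\omega_k$ below are a device of Attouch and Cabot [2].

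**Proposition 4.3.** *Assume $\Gamma\ne\emptyset$, (H), (1.2) and (1.3). Then the iterates of Algorithm 3.1 converge in norm to $x^*$.*

*Proof.* Assume (3.2). Put $\phi_k=\|x^k\|^2$, $\Delta_k=\|x^k-x^{k-1}\|$ and $V_k=\phi_k+\Delta_k^2$. By (1.2), $\theta_k\Delta_{k+1}=o(t_k)$. Throughout, $k$ is large, and $R_k$ denotes a quantity of the form $o(t_k)(1+V_k)$ that may change from line to line.

Since $\|h_k(z^k)-z^k\|^2=O(1+V_k)$, formula (3.1) gives

$$\Delta_{k+1}^2-2\theta_k\Delta_{k+1}\Delta_k\le\|x^{k+1}-z^k\|^2\le2\|z^k-S_kz^k\|^2+R_k .$$

Thus $\Delta_{k+1}^2\le2\|z^k-S_kz^k\|^2+R_k$. By convexity, (3.3) and (1.3), there is a constant $\kappa\in(0,1]$ such that

$$\phi_{k+1}+\kappa\Delta_{k+1}^2\le(1-\kappa t_k)\|z^k\|^2+R_k .$$

We have $\|z^k\|^2=\phi_k+\theta_k(\phi_k-\phi_{k-1})+\theta_k(1+\theta_k)\Delta_k^2$ and $\|z^k\|^2\ge\frac12\phi_k-\Delta_k^2$. Hence $L_k:=\phi_{k+1}-\phi_k+\kappa\Delta_{k+1}^2$ satisfies

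$$L_k\le\theta_k(\phi_k-\phi_{k-1})+(2\theta_k+t_k)\Delta_k^2-\tfrac\kappa2t_k\phi_k+R_k. \tag{4.1}$$

Let $\mu=\kappa/12$. Put $\vartheta_k=\theta_k$ if $\theta_k\le\mu$, and $\vartheta_k=\mu\theta_k$ otherwise. Then $0\le\vartheta_k\le\mu$, and we claim that

$$L_k\le\vartheta_k(\phi_k-\phi_{k-1})+3\mu\Delta_k^2-\tfrac{\mu\kappa}2t_k\phi_k+R_k. \tag{4.2}$$

If $\theta_k\le\mu$, this follows from (4.1) once $t_k\le\mu$. If $\theta_k>\mu$, then $\Delta_{k+1}\le\theta_k\Delta_{k+1}/\mu=o(t_k)$, so

$$L_k\le2\|x^k\|\Delta_{k+1}+2\Delta_{k+1}^2\le R_k.$$

Adding $1-\mu$ times this bound to $\mu$ times (4.1) gives (4.2).

Define

$$\omega_k=\sum_{j\ge k}\vartheta_k\vartheta_{k+1}\cdots\vartheta_j,\qquad E_k=\phi_k+\omega_k(\phi_k-\phi_{k-1})+\kappa\Delta_k^2 .$$

Then $0\le\omega_k\le2\mu$ and $\omega_k=\vartheta_k(1+\omega_{k+1})$. From $|\phi_k-\phi_{k-1}|\le2V_k$ we get $\frac{2\kappa}3V_k\le E_k\le2V_k$. Also $E_{k+1}-\phi_k\le(1+\omega_{k+1})L_k$. Multiplying (4.2) by $1+\omega_{k+1}\in[1,2]$ therefore gives

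$$E_{k+1}\le E_k-\tfrac\kappa2\Delta_k^2-\tfrac{\mu\kappa}2t_k\phi_k+R_k\le\big(1-\tfrac{\mu\kappa}4t_k\big)E_k+o(t_k)(1+E_k).$$

By Lemma 2.3, $E_k\to0$, and so $\phi_k\to0$. □

## 5 Examples

Two examples show that (H) and (1.2) alone do not imply convergence to $x^*$. In both we take

$$N=1,\quad H=H_1=C=\mathbb R,\quad A=I,\quad Q=\{0\},\quad\theta_k=0,\quad t_k=\frac1{k+1}.$$

Then $\Gamma=\{0\}$, $x^*=0$ and $S_kz=(1-\rho_k/2)z$. The inertial condition holds with either index. The mappings $h_k=h$ will be constant, so (H) holds with $\zeta_k=\zeta=1/2$ and $a_k=0$.

**Example 5.1.** Let $h\equiv0$, $\rho_k=2$, $\lambda_k=2^{-k}$ and $x^0=x^1=1$. Then $x^{k+1}=(1-2^{-k})x^k$, so

$$x^k\to\prod_{j\ge1}(1-2^{-j})>0 .$$

Conditions (1.2), (C2) and (C3) hold. Thus (C1) cannot be replaced by $\sum_kt_k=\infty$.

**Example 5.2.** Let $h\equiv1$, $\rho_k=2/k$, $\lambda_k=1/2$ and $x^0=x^1=1/2$. Since

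$$T_k\big(\tfrac12\big)=\frac1{k+1}+\frac{k}{k+1}\cdot\frac{k-1}{2k}=\frac12,$$

we have $x^k=1/2$ for every $k$. Conditions (1.2), (C1) and (C3) hold, while $t_k/\sigma_k\to1/8$. Thus (C2) cannot be weakened to boundedness of this ratio, even when $t_k\to0$.

## 6 Conclusions

Writing the viscosity step as a convex combination of three points exposes a quadratic penalty function. Its optimal value controls the error uniformly over the space, so strong convergence under (H) and (C1)–(C3) reduces to one scalar recursion. With the tacit bounds (1.3) supplied, the theorem of [8] holds under both readings of its inertial condition. When $\inf_k\lambda_k=0$, we do not claim that the factor $\lambda_k$ in (C3) is necessary.
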